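\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\TF}{\mathrm{TF}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\R}{\mathbb{R}}

\title{On the Depth Needed for Task-Diverse In-Context Learning:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Transformers can solve linear regression in context, but they need more layers as the tasks become more diverse. For covariance spectra in $[1,\kappa]$, Gatmiry, Saunshi, Reddi, Jegelka and Kumar stated depth lower bounds of order $\sqrt\kappa$ for restricted attention and $\log\kappa$ for unrestricted attention, with linear or ReLU activation. We give a short proof of both. It rests on three observations: (a) scaling a context token amounts to reweighting it, (b) ReLU attention is linear on a context made of pairs $\pm z$, and (c) the maximum modulus principle bounds the error of the resulting polynomial from below. The second observation also repairs a gap in the original treatment of unrestricted ReLU attention. We recover the stated constants in every dimension $d\ge2$. Finally, we show that the statement fails in two corner cases: its constants are too strong when $d=1$, and ReLU attention needs only $O(\sqrt{\log\kappa})$ layers when the context is required to be a single scalar example.
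\end{abstract}

\section{Introduction}

A Transformer that is shown a few labeled examples can often predict the label of a new one with no change to its weights. Linear regression is a standard test case for this ability \citep{garg}, and attention layers are known to simulate iterative solvers for it \citep{oswald,ahn}. Such solvers slow down as the range of possible covariances widens, so one expects diverse tasks to require deep models.

\citet{gatmiry} made this precise. Let the eigenvalues of the covariance range over $[\alpha,\beta]$, and put $\kappa=\beta/\alpha$. Their main lower bound, Theorem~1 of that paper, makes two assertions about an $L$-layer model with linear or ReLU activation and arbitrary weights.
\begin{itemize}
\item[(R)] With restricted attention and $L\le\sqrt\kappa$, every query belongs to an instance on which the relative error is at least $1/2$.
\item[(U)] With unrestricted attention and $L\le c\log\kappa$, for a small constant $c>0$, some instance has at least constant relative error.
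\end{itemize}
Their argument scales an instance and tracks the degrees of the labels and of the prediction in the scale. It then builds a shifted Chebyshev polynomial, estimates it at the origin, and counts the sign changes of its difference with the error. We ask:

\begin{center}
\emph{Is there one direct argument for both architectures and both activations?}
\end{center}

There is. We keep the idea of scaling an instance, and replace the rest by one recursion and one use of the maximum modulus principle. Our contributions are as follows.
\begin{itemize}
\item We prove the $\Omega(\sqrt\kappa)$ and $\Omega(\log\kappa)$ bounds from two lemmas of a few lines each, without Chebyshev polynomials or root counting (Theorem~\ref{thm:lower}(a),(b)). The same lines give an explicit error bound at every depth.
\item We reduce ReLU attention to linear attention by mirroring the context (Lemma~\ref{lem:scale}). Some such step is necessary, since the output of an unrestricted ReLU model is in general only piecewise polynomial in the scale.
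\item We obtain the exact constants in (R) for all $d\ge2$ from the same two lemmas (Theorem~\ref{thm:lower}(c)).
\item We show that those constants fail for $d=1$, and that (U) fails for ReLU if the context is required to be one scalar example (Section~\ref{sec:corner}). The lower bound does not use these counterexamples.
\end{itemize}

\subsection{Related work}

\textbf{Depth and Polynomial Degree.}
The closest work is that of \citet{gatmiry}, to whom we owe the problem, the scaling strategy and the matching upper bound. \citet{zhou} show that the prediction of a deep linear attention model is a polynomial of degree at most $(3^L-1)/2$ in the Gram matrix, with no constant term; this covers the linear case of Lemma~\ref{lem:scale}(ii). \citet{young} combines a degree bound with the Chebyshev lower bound to study the depth of Transformer neural processes. The first inequality of Lemma~\ref{lem:poly}, with its proof, is the classical growth estimate of \citet{bernstein}. The second is Cauchy's estimate for the same auxiliary function.

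\textbf{ReLU and Symmetry.}
The identity $\mathrm{ReLU}(t)-\mathrm{ReLU}(-t)=t$ is often used to simulate a linear head by two ReLU heads \citep{bai}. We apply it to two tokens under a single head. That sign-symmetric data can make ReLU-type models behave linearly is known for two-layer networks \citep{lyu,zhang}, and \citet{ahn} use the symmetry of Gaussian data to analyze one ReLU attention layer.

\section{Preliminaries}

\subsection{In-context Linear Regression}

An instance $(X,w^*,y,x_q)$ consists of features $X=[x_1,\dots,x_n]\in\R^{d\times n}$, a regressor $w^*\in\R^d$, labels $y=X^\top w^*$ and a query $x_q\in\R^d$. The correct answer is ${w^*}^\top x_q$.

\begin{definition}
For $0<\alpha<\beta$, let $S_{\alpha,\beta}$ be the set of instances with $\alpha I\preccurlyeq XX^\top\preccurlyeq\beta I$. We write
\[
\kappa=\frac\beta\alpha,\qquad \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\in(0,1).
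\]
\end{definition}

Every such instance has $n\ge d$.

\subsection{Transformer Model}

\textbf{Attention layers.}
We use the model of \citet{gatmiry}, written one column at a time. The context tokens are $z_i=(x_i,y_i)\in\R^{d+1}$ for $i\le n$, and the query token is $z_{n+1}=(x_q,0)$. A layer with weights $P,Q\in\R^{(d+1)\times(d+1)}$ updates all tokens simultaneously by
\begin{equation}\label{eq:layer}
z_j\leftarrow z_j-\frac1n\sum_{i=1}^n Pz_i\,\sigma(z_i^\top Qz_j),\qquad 1\le j\le n+1,
\end{equation}
where $\sigma(t)=t$ (linear) or $\sigma(t)=\max(t,0)$ (ReLU). Each of the $L$ layers has its own weights. The output $\TF$ is minus the last entry of the final query token. When ${w^*}^\top x_q\neq0$, the relative error is
\[
\err=\frac{|\TF-{w^*}^\top x_q|}{|{w^*}^\top x_q|}.
\]

\textbf{Restricted Attention.}
The model is \emph{restricted} if every layer has the form
\[
Q=\begin{bmatrix}A&0\\0&0\end{bmatrix},\qquad
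P=\begin{bmatrix}0_{d\times d}&0\\u^\top&1\end{bmatrix}.
\]
Such a layer changes only the last entry of each token, and its scores $z_i^\top Qz_j$ do not involve those entries.

\section{On the Depth Required for Task Diversity}

We state the lower bound first, then recall the matching upper bound, and finally discuss the two corner cases.

\subsection{Lower bound}

Call a context \emph{mirrored} if its tokens consist of pairs $z,-z$, possibly together with some zero tokens.

\begin{lemma}[Scaling gives a polynomial]\label{lem:scale}
Fix the weights, the query and a context. For $s>0$, let $\Phi(s)$ be the output when every context token is multiplied by $\sqrt s$. Then $\Phi$ is a polynomial with no constant term, of degree at most
\begin{itemize}
\item[(i)] $L$, if the model is restricted;
\item[(ii)] $(3^L-1)/2$, if $\sigma$ is linear or the context is mirrored.
\end{itemize}
\end{lemma}

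Scaling the context leaves the correct answer unchanged. An accurate model therefore gives a polynomial that vanishes at $0$ and stays close to a nonzero constant on $[\alpha,\beta]$. This forces its degree to be large.

\begin{theorem}[Lower bound on depth]\label{thm:lower}
Let $\sigma$ be linear or ReLU, and let $n\ge d$. Fix any $L$-layer model and any query $x_q\ne0$. In each case below, $S_{\alpha,\beta}$ contains an instance with $n$ examples, query $x_q$ and the stated error.
\begin{itemize}
\item[(a)] For restricted attention, $\err\ge\rho^L$. This is at least $1/2$ if $L\le\sqrt\kappa/4$.
\item[(b)] For unrestricted attention, with $n\ge2d$ if $\sigma$ is ReLU, $\err\ge\rho^{(3^L-1)/2}$. This is at least $1/2$ if $L\le\frac14\log_3\kappa$.
\item[(c)] For restricted attention with $d\ge2$ and $L\le\sqrt\kappa$, $\err\ge1/2$.
\end{itemize}
In (a) and (b) one can take $w^*=x_q$.
\end{theorem}

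The proof is in Appendix~\ref{app:lower}. Part (c) is (R) with its original constants, and part (a) is its replacement for $d=1$. Part (b) gives (U): that assertion asks for some instance and prescribes no context length, and we supply one of every length $n\ge2d$, or of every length $n\ge d$ for linear attention.

\begin{remark}
The proof of \citet{gatmiry} needs two repairs, and Lemma~\ref{lem:scale} makes both. First, it applies the polynomial bound in the variable $\sqrt s$, whose range has ratio $\sqrt\kappa$. As written, this gives restricted depth of order $\kappa^{1/4}$; working in $s$ gives $\sqrt\kappa$. Second, it uses the homogeneity of ReLU to treat unrestricted layers as polynomial maps of the scale. After the first layer, however, a score can change sign as $s$ varies. Mirroring removes the resulting kinks.
\end{remark}

\subsection{Matching Upper bound}

For completeness we include the Chebyshev construction of \citet[Theorem~2]{gatmiry}, with an explicit constant. It is proved in Appendix~\ref{app:upper}.

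\begin{theorem}[Chebyshev iteration]\label{thm:upper}
For every $L\ge1$ and $n\ge d$, some restricted linear model with $L$ layers satisfies $|\TF-{w^*}^\top x_q|\le2\rho^L\|w^*\|\|x_q\|$ on all instances in $S_{\alpha,\beta}$ with $n$ examples.
\end{theorem}

The hard instance in Theorem~\ref{thm:lower}(a) has $|{w^*}^\top x_q|=\|w^*\|\|x_q\|$. In this normalization, the two theorems therefore agree up to a factor of $2$ at every depth.

\subsection{Two Corner Cases}\label{sec:corner}

\textbf{Constants in dimension one.}
Take $d=1$ and $\kappa=L^2$ with $L\ge2$. Theorem~\ref{thm:upper} gives $\err\le2\big(\frac{L-1}{L+1}\big)^L\le2e^{-2}<1/2$ on every instance. So (R) is false for $d=1$, and a loss in the constant, as in Theorem~\ref{thm:lower}(a), is unavoidable.

\textbf{Contexts too short to mirror.}
One might read (U) as a claim about every prescribed context length. For ReLU, that reading is false.

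\begin{theorem}[ReLU attention with one example]\label{thm:one}
Let $d=n=1$, $\varepsilon>0$ and $\kappa\ge2$. Some unrestricted ReLU model with $O_\varepsilon(\sqrt{\log\kappa})$ layers has $\err\le\varepsilon$ on every such instance in $S_{1,\kappa}$ with $w^*x_q\ne0$.
\end{theorem}

The proof is in Appendix~\ref{app:one}. Thus the condition $n\ge2d$ in Theorem~\ref{thm:lower}(b) cannot be deleted, and it is exact for $d=1$. We do not decide whether the logarithmic bound holds for unrestricted ReLU attention at a prescribed length with $2\le d\le n<2d$.

\section{Conclusion}

Both depth lower bounds follow from the fact that, on a suitable context, the prediction is a low-degree polynomial in the scale of the covariance and vanishes at zero. Mirroring extends this fact from linear to ReLU attention, and the maximum modulus principle turns it into an error bound. It would be interesting to know how much depth ReLU attention can save in higher dimensions when the context is too short to mirror.

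\appendix

\section{Lower bound}\label{app:lower}

\subsection{A polynomial inequality}

\begin{lemma}[Bernstein's estimate]\label{lem:poly}
Let $p$ be a polynomial of degree at most $D$ with $p(0)=0$, and let $E=\max_{[\alpha,\beta]}|1-p|$. Then $E\ge\rho^D$. If also $p'(0)=0$, then $E\ge D\rho^{D-1}(1-\rho^2)$.
\end{lemma}

\begin{proof}
Put
\[
\phi(\zeta)=\frac{\alpha+\beta}2-\frac{\beta-\alpha}4\Big(\zeta+\frac1\zeta\Big),
\qquad
g(\zeta)=\zeta^D\big(1-p(\phi(\zeta))\big).
\]
The map $\phi$ sends the unit circle onto $[\alpha,\beta]$, and $\phi(\rho)=0$. The function $g$ is a polynomial with $|g|\le E$ on the unit circle. By the maximum modulus principle, $\rho^D=g(\rho)\le E$.

If $p'(0)=0$, Cauchy's formula gives
\[
D\rho^{D-1}=g'(\rho)\le\frac1{2\pi}\int_0^{2\pi}\frac{E\,d\theta}{|e^{i\theta}-\rho|^2}=\frac{E}{1-\rho^2}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:scale}}

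\begin{proof}
Multiply the $i$th context token by $\sqrt{s_i}$, where $s_i>0$, and record that token divided by $\sqrt{s_i}$ at every layer. Since $\sigma$ is positively homogeneous, \eqref{eq:layer} becomes
\begin{equation}\label{eq:weighted}
z_j\leftarrow z_j-\frac1n\sum_{i=1}^n s_i\,Pz_i\,\sigma(z_i^\top Qz_j),
\end{equation}
started from the unscaled tokens. This recursion makes sense for all real $s_i$. Now take all $s_i=s$. At $s=0$ nothing moves, so the output is $0$.

In a restricted model the factors $\sigma(z_i^\top Qz_j)$ do not depend on $s$. Each layer therefore raises the degree in $s$ by at most one, which proves (i).

If $\sigma$ is linear, a layer takes degree $D$ to degree at most $3D+1$. Starting from $0$, this gives $(3^L-1)/2$. If $\sigma$ is ReLU, a pair $z,-z$ contributes to the sum in \eqref{eq:weighted} the term
\[
sPz\,\big(\sigma(z^\top Qz_j)-\sigma(-z^\top Qz_j)\big)=sPzz^\top Qz_j .
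\]
On a mirrored context the layer thus applies the same linear map to all tokens. The pairs remain opposite and the zero tokens remain zero, so the count $D\mapsto3D+1$ applies at every layer. This proves (ii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}[Proof of (a) and (b)]
Take the features $e_1,\dots,e_d$, or $\pm e_1/\sqrt2,\dots,\pm e_d/\sqrt2$ in the unrestricted ReLU case. Pad with zeros to length $n$, and label by $w^*=x_q$. The second context is mirrored. Scaling either context by $\sqrt s$ gives an instance with the same regressor and with covariance $sI$. Its error is $|1-p(s)|$, where $p=\Phi/\|x_q\|^2$. By Lemmas~\ref{lem:scale} and~\ref{lem:poly}, this is at least $\rho^D$ for some $s\in[\alpha,\beta]$, with $D=L$ in (a) and $D=(3^L-1)/2$ in (b).

Finally, $\rho^D\ge1-2D/(\sqrt\kappa+1)\ge1/2$ whenever $D\le(\sqrt\kappa+1)/4$. The stated depth conditions give $D\le\sqrt\kappa/4$ and $D\le\kappa^{1/4}/2$ respectively, and both suffice.
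\end{proof}

\begin{proof}[Proof of (c)]
Suppose that every instance with query $x_q$ and nonzero answer has $\err<1/2$. We show that the zero at the origin must then be double.

Choose orthonormal features $x_1,\dots,x_d$ with $x_i^\top x_q=\xi:=\|x_q\|/\sqrt d$ for all $i$, and pad with zeros. As $w^*$ varies, the labels $y=(y_1,\dots,y_d)$ range over $\R^d$, and the answer is $\xi\sum_iy_i$. Scale token $i$ by $\sqrt{s_i}$. By \eqref{eq:weighted}, the output of the restricted model is
\[
\TF=f_0+\sum_{i=1}^df_i\,y_i,
\]
where $f_0,\dots,f_d$ are polynomials in $s_1,\dots,s_d$ of total degree at most $L$. For $i\ge1$, $s_i$ divides $f_i$, because a token of weight zero affects no other token.

For $(s_1,\dots,s_d)\in[\alpha,\beta]^d$ the instance lies in $S_{\alpha,\beta}$, so $|\TF|\le\frac32\xi|\sum_iy_i|$. By continuity this also holds when $\sum_iy_i=0$. Taking $y=0$ and $y=e_i-e_1$ gives $f_0=0$ and $f_i=f_1$ on the box, hence identically. In particular, $s_1s_2$ divides $f_1$. So $p(s)=f_1(s,\dots,s)/\xi$ satisfies $p(0)=p'(0)=0$, and the error at covariance $sI$ is $|1-p(s)|$.

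If $L\le1$, then $p=0$ and the error is $1$. Otherwise apply Lemma~\ref{lem:poly} on $[\alpha,L^2\alpha]\subseteq[\alpha,\beta]$, where $\rho$ becomes $\frac{L-1}{L+1}$. Some $s$ in this interval has error at least
\[
\frac{4\,(1-1/L)^{L-1}}{(1+1/L)^{L+1}}
=4\exp\Big(-2-\int_{-1}^1\log(1+t/L)\,dt\Big)\ge\frac4{e^2}>\frac12,
\]
where we used $\log(1+t/L)\le t/L$. In both cases we have a contradiction.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\begin{proof}
Let $T_L$ be the Chebyshev polynomial, so that $T_L\big(\frac{\zeta+\zeta^{-1}}2\big)=\frac{\zeta^L+\zeta^{-L}}2$. Its roots lie in $(-1,1)$, so
\[
r(s):=\frac{T_L\big(\frac{\alpha+\beta-2s}{\beta-\alpha}\big)}{T_L\big(\frac{\alpha+\beta}{\beta-\alpha}\big)}=\prod_{t=1}^L\Big(1-\frac s{\theta_t}\Big)
\]
with $\theta_t\in(\alpha,\beta)$. On $[\alpha,\beta]$ we have $|r|\le2/(\rho^L+\rho^{-L})\le2\rho^L$.

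In layer $t$ take $u=0$ and $A=(n/\theta_t)I$, and write $\Sigma=XX^\top$. If the current context labels are $v^\top x_i$, the layer subtracts $v^\top\Sigma x/\theta_t$ from the last entry of each token with feature $x$, including the query. It thus replaces $v$ by $(I-\Sigma/\theta_t)v$. Telescoping gives $\TF={w^*}^\top x_q-{w^*}^\top r(\Sigma)x_q$, and $\|r(\Sigma)\|\le2\rho^L$.
\end{proof}

\section{Proof of Theorem~\ref{thm:one}}\label{app:one}

The construction borrows two familiar ideas. Intermediate values are computed, used and then erased, as in reversible computation \citep{bennett}. Composition multiplies the number of linear pieces, as in depth separations for ReLU networks \citep{telgarsky}.

\begin{proof}
Fix $\omega>1$ with $\omega^3-1<\varepsilon$. Put $N=\lceil\sqrt{\log_\omega\kappa}\,\rceil$ and $R=\omega^N$. Enlarging $\kappa$, we may assume $\kappa=R^N$. We build a model with $O(N)$ layers.

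\medskip\noindent\textbf{Layers.}
Let $x$ be the single feature, $w=w^*$ and $s=x^2\in[1,\kappa]$. Write $[c,\lambda,\mu]$ for the layer with $P=-c\,e_2e_1^\top$ and $Q=\lambda e_1e_2^\top+\mu e_2e_1^\top$. These layers keep both features fixed. Write the two tokens as $(x,wxY)$ and $(x_q,wx_qB)$. Initially $Y=1$ and $B=0$, and the final error is $|1+B|$.

Put $\sigma_\pm(t)=(t\pm|t|)/2$, $\chi=\operatorname{sign}(wxx_q)$ and $\chi'=\operatorname{sign}(w)$. By \eqref{eq:layer}, the layer acts as
\begin{equation}\label{eq:YB}
Y\leftarrow Y+cs\,\sigma_{\chi'}\big((\lambda+\mu)Y\big),\qquad
B\leftarrow B+cs\,\sigma_\chi(\lambda B+\mu Y).
\end{equation}
As long as $Y$ stays positive, the ratio $v=B/Y$ evolves by
\begin{equation}\label{eq:v}
v\leftarrow\frac{v+cs\,\sigma_\chi(\lambda v+\mu)}{1+cs\,\sigma_{\chi'}(\lambda+\mu)},
\end{equation}
and $Y$ is multiplied by the denominator.

\medskip\noindent\textbf{Adding a function to $v$.}
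Say that a bounded function $F(s,\chi)$ has \emph{cost} $m$ if there is $\gamma>0$ with the following property. For every small $\eta\ne0$ there is a block of at most $m$ layers, independent of the instance, which takes any state with $Y>0$ and $v=O(|\eta|)$, multiplies $Y$ by $1+o(1)$, and adds $\eta F+O(|\eta|^{1+\gamma})$ to $v$. These estimates are for $\eta\to0$, uniformly in $s\in[1,\kappa]$ and in the signs. Their constants may depend on $\kappa$, on $F$ and on the bound for $|v/\eta|$. We need three rules.
\begin{enumerate}
\item The function $s$ has cost $2$.
\item If $F$ and $G$ have costs $m$ and $m'$, any linear combination of them has cost $m+m'$.
\item Let $f:\R\to\R$ be continuous, piecewise linear and compactly supported, with $k$ knots. If $F$ has cost $m$, then $\chi sf(F)$ has cost $2m+k$.
\end{enumerate}
For Rule~1, use $[\eta,0,1]$ and $[-\eta,0,-1]$, noting that $\sigma_\chi(1)-\sigma_\chi(-1)=1$. For Rule~2, concatenate blocks with suitably scaled values of $\eta$.

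For Rule~3, write $f(t)=\sum_{j=1}^kc_j\sigma_+(t-\tau_j)$. Compact support gives $\sum_jc_j(t-\tau_j)=0$ for all $t$, and hence
\begin{equation}\label{eq:pm}
\sum_jc_j\,\sigma_\pm(t-\tau_j)=\pm f(t).
\end{equation}
Let $\gamma$ be the exponent for $F$, and write $\eta=\nu\theta$ with $\theta>0$ and $|\nu|=\theta^{\gamma/2}$. Run the block that adds $\theta F$, then the $k$ layers $[\nu c_j,1,-\theta\tau_j]$, then the block that adds $-\theta F$. Each middle layer multiplies $Y$ by $1+O(|\nu|)$, and $v=\theta F+O(|\nu|\theta)$ throughout these layers. By \eqref{eq:v}, the $j$th of them adds to $v$
\[
\nu\theta c_js\,\big(\sigma_\chi(F-\tau_j)-F\sigma_{\chi'}(1-\theta\tau_j)\big)+O(\nu^2\theta).
\]
By \eqref{eq:pm}, the first terms sum to $\eta\chi sf(F)$. The second terms sum to a multiple of $f(1/\theta)$, which is zero for small $\theta$. The outer blocks cancel up to $O(\theta^{1+\gamma})=O(\nu^2\theta)$. Since $\nu^2\theta=|\eta|^{1+\gamma/(2+\gamma)}$, Rule~3 follows.

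\medskip\noindent\textbf{An interpolant with $N^2$ pieces and cost $O(N)$.}
Let $g$ be the even piecewise linear function that interpolates the values $g(\pm\omega^j)=\omega^{-3j}(1-|j|/N)$, $|j|\le N$, and vanishes for $|t|\notin[1/R,R]$. Put
\[
J(s)=\sum_{i=0}^NR^{-3i}g(s/R^i).
\]
For integers $0\le l\le N^2$ we have $J(\omega^l)=\omega^{-3l}\sum_{i=0}^N\max(0,1-|l/N-i|)=\omega^{-3l}$, and $J$ is linear between these points. Therefore
\begin{equation}\label{eq:J}
\omega^{-3}\le s^3J(s)\le\omega^3\qquad\text{for }s\in[1,\kappa].
\end{equation}

We claim that $s^2J(s)$ has cost $O(N)$. Let $C\subseteq\{0,\dots,N\}$ be a residue class modulo $3$. The intervals $I_i=[R^{i-1},R^{i+1}]$, $i\in C$, are disjoint and lie in the interior of $K=[0,R^{N+2}]$. Choose continuous, compactly supported, piecewise linear functions $f$ and $h$, each with $O(N)$ knots, such that
\begin{itemize}
\item $f=R^{-i}$ on each of these intervals $I_i$, and $f=0$ outside $K$;
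\item $h$ has slope $R^{-3i}$ on each of these intervals $I_i$, and slope $0$ on the rest of $K$.
\end{itemize}
Since $g$ is even, Rule~1 and two uses of Rule~3 show that $G=\chi s\,g(sf(s))$ has cost $O(N)$. As a function of $s\in K$, it is Lipschitz, equals $\chi s\,g(s/R^i)$ on $I_i$, and vanishes at the endpoints of $K$ and of each $I_i$. For a small fixed $\delta>0$, the map $s\mapsto s+\delta G$ is increasing and fixes all these endpoints. It therefore preserves each linear piece of $h$ in $K$, and
\[
\frac{\chi s\,h(s+\delta G)-\chi s\,h(s)}{\delta}=s^2\sum_{i\in C}R^{-3i}g(s/R^i).
\]
The left side has cost $O(N)$ by the three rules. Summing over the three residue classes proves the claim, with an absolute constant in the number of layers.

\medskip\noindent\textbf{Reading out the answer.}
For small $\eta>0$, run the block that adds $-\eta s^2J$. From the initial state it produces $B=-\eta(s^2J+o(1))<0$. Finish with the layers $[1/\eta,1,0]$ and $[-1/\eta,-1,0]$. By \eqref{eq:YB}, for either value of $\chi$, one of them leaves $B$ unchanged and the other multiplies it by $1+s/\eta$. The final value is
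\[
B=-(s+\eta)\big(s^2J+o(1)\big)=-s^3J+o(1),
\]
uniformly over all instances. By \eqref{eq:J}, $|1+B|\le\omega^3-1+o(1)$, which is at most $\varepsilon$ once $\eta$ is small enough.
\end{proof}

\end{document}
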